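\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hspace*{\fill}\rule{0.5em}{0.5em}\par\medskip}

\title{A short proof of the Lyapunov exponent limitations for LTV stabilization over uncertain channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a discrete-time linear time varying plant whose Lyapunov exponents exist and whose input is multiplied by independent scalar random gains with a common nonzero mean and finite variance. Diwadkar and Vaidya found a necessary condition for mean square exponential stabilization of such a plant by linear state feedback, and a necessary and sufficient condition when the input matrices are square and invertible. We give a short proof of both theorems. Necessity follows from one observation: each input can shrink the determinant of a second moment matrix of the state by at most a fixed factor per step. The proof needs no Lyapunov function, Riccati inequality or splitting into stable and antistable parts, and it removes the boundedness, controllability and dichotomy hypotheses. Two periodic examples examine how tight the necessary conditions are.
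\end{abstract}

\section{Introduction}
\label{intro}

An unstable plant can be stabilized through a random actuation channel only if the channel is reliable enough. A basic task in networked control is to quantify this tradeoff. In this paper, we revisit the answer known for linear time varying (LTV) plants and derive it from an elementary inequality for determinants.

The question has a long history. For scalar plants it goes back to the uncertainty threshold principle of \cite{athans}. For linear time invariant (LTI) plants, thresholds in terms of the unstable eigenvalues are obtained for fading channels in \cite{elia} and for packet-drop links in \cite{schenato}. Scalar plants with general causal controllers and general moments are treated in \cite{ranade}. For rate-limited and power-limited channels, necessary conditions are proved by following the entropy power of the state \cite{nair,minero,xu}. The LTV problem is the subject of the paper of Diwadkar and Vaidya \cite{dv}, which is the closest earlier work. The Lyapunov and Riccati method used there is applied to nonlinear plants in \cite{ve}.

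Consider a plant with $N$ states and $M$ inputs, and a memoryless channel with mean $\mu\neq0$ and finite variance $\sigma^2$. Let $\log\lambda_1\geq\dots\geq\log\lambda_{N_1}$ be the positive Lyapunov exponents of the plant. The first main result of \cite{dv}, Theorem 14, states that for $M<N$ mean square exponential stabilization by linear state feedback requires
\begin{align}
\label{cond_prod}
\sigma^2\,\frac{(\lambda_1\cdots\lambda_{N_1})^{2/M}-1}{\mu^2}<1.
\end{align}
The second, Theorem 16, states that for $M=N$ and invertible input matrices such stabilization is possible exactly when
\begin{align}
\label{cond_top}
\sigma^2\,\frac{\lambda_1^2-1}{\mu^2}<1.
\end{align}
Both are stated under hypotheses of uniform boundedness, uniform controllability and exponential dichotomy. The proof of (\ref{cond_prod}) in \cite{dv} is the simplest earlier one that we know for LTV plants. It builds a Lyapunov matrix as an infinite series, bounds it on both sides, and optimizes the feedback gain to reach a Riccati inequality. It then isolates the antistable block and estimates its determinant using Sylvester's identity and a Schur complement.

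The contribution of this paper is a proof that works directly with second moments of the state over a finite horizon. It gives the necessity of (\ref{cond_prod}) and (\ref{cond_top}) together, for every $M\le N$, without the three hypotheses above. Its main tool is the spectral theorem for symmetric matrices. Several ingredients are borrowed. Multiplying one-step determinant inequalities over time is taken from \cite{dv}, where it is applied to the Lyapunov matrix, and so is the gain used for sufficiency. The scalar identity (\ref{scalar}) below is the classical computation behind the threshold of \cite{athans}. Bounding a mean square from below by a volume is the principle of \cite{nair,minero,xu}. Reducing to a plant with unit gain is done for scalar systems in \cite{ranade}.

Section \ref{prelim} fixes the model and the assumptions, and Section \ref{main} contains the complete proof. Section \ref{examples} gives two examples on tightness, which the proof does not use. Section \ref{concl} concludes.

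\section{Preliminaries}
\label{prelim}

The plant and the controller are
\begin{align}
\label{plant}
x(t+1)=A(t)x(t)+\gamma(t)B(t)u(t),\qquad u(t)=K(t)x(t),\qquad t\geq0,
\end{align}
with $x(t)\in\mathbb{R}^N$, $u(t)\in\mathbb{R}^M$ and $1\leq M\leq N$. The matrices $A(t)$, $B(t)$ and $K(t)$ are real and deterministic. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_N$ is the standard basis. The channel is memoryless in the following sense.

\begin{assumption}
\label{channel}
The real random variables $\gamma(0),\gamma(1),\dots$ are independent. Each has mean $\mu\neq0$ and variance $\sigma^2<\infty$.
\end{assumption}

The channel enters our estimates through the number
\begin{align*}
q:=\frac{\sigma^2}{\mu^2+\sigma^2}\in[0,1),
\end{align*}
which is the erasure probability when $\gamma(t)\in\{0,1\}$. For every real $r$,
\begin{align}
\label{convert}
qr<1\quad\Longleftrightarrow\quad\sigma^2\,\frac{r-1}{\mu^2}<1.
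\end{align}
If $\gamma$ has mean $\mu$ and variance $\sigma^2$, then for real numbers $a$ and $b$, completing the square gives
\begin{align}
\label{scalar}
E\left[(a+\gamma b)^2\right]=a^2+2\mu ab+(\mu^2+\sigma^2)b^2
=qa^2+(\mu^2+\sigma^2)\Big(b+\frac{\mu a}{\mu^2+\sigma^2}\Big)^2\geq qa^2.
\end{align}

\begin{definition}[Mean square exponential stability]
\label{stab}
System (\ref{plant}) is mean square exponentially stable if there are $c>0$ and $\beta\in(0,1)$ such that
\begin{align*}
E\left[\|x(t)\|^2\right]\leq c\beta^t\|x(0)\|^2\qquad\text{for all } t\geq0 \text{ and } x(0)\in\mathbb{R}^N.
\end{align*}
We call the plant \emph{stabilizable} if this holds for some gain sequence $\{K(t)\}$.
\end{definition}

Up to the value of the constant $c$, this is Definition 7 of \cite{dv}. Next, let $\Phi(T,t):=A(T-1)\cdots A(t)$ for $t<T$, and let $\Phi(T,T):=I$. Write $s_1(T)\geq\dots\geq s_N(T)$ for the singular values of $\Phi(T,0)$.

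\begin{assumption}[Lyapunov exponents]
\label{exponents}
The limits $\lambda_i:=\lim_{T\to\infty}s_i(T)^{1/T}$, $i=1,\dots,N$, exist and are finite. The number $N_1$ of indices with $\lambda_i>1$ is at least one.
\end{assumption}

The Lyapunov exponents are the numbers $\log\lambda_i$. In \cite{dv}, the matrices $(\Phi(T,0)'\Phi(T,0))^{1/(2T)}$ are assumed to converge, and $\lambda^i_{exp}$ denotes the $i$th eigenvalue of the limit. These matrices have eigenvalues $s_i(T)^{1/T}$. By continuity of eigenvalues, Assumption \ref{exponents} therefore holds in the setting of \cite{dv}, with $\lambda_i=\lambda^i_{exp}$.

\section{Main Results}
\label{main}

We begin with the vector form of (\ref{scalar}). It limits what one use of the channel can achieve.

\begin{lemma}
\label{step}
Let $z$ and $v$ be square integrable random vectors in $\mathbb{R}^k$. Suppose $v$ takes its values in a fixed subspace $V$ of dimension at most $m$, where $m\geq1$. Let $\gamma$ be independent of $(z,v)$, with mean $\mu\ne0$ and variance $\sigma^2<\infty$. Then
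\begin{align*}
\det E\left[(z+\gamma v)(z+\gamma v)'\right]\geq q^m\det E\left[zz'\right].
\end{align*}
\end{lemma}

\begin{pf}
Put $Z:=E[zz']$ and $S:=E[(z+\gamma v)(z+\gamma v)']$. Both are positive semidefinite, so the claim holds if $Z$ is singular. Otherwise, applying $Z^{-1/2}$ to $z$, $v$ and $V$ divides both determinants by $\det Z$. Hence we may assume $Z=I$.

Let $w$ be a unit vector. Conditioning on $(z,v)$ and using (\ref{scalar}), we get
\begin{align*}
w'Sw=E\left[(w'z+\gamma\,w'v)^2\right]\geq q\,E\left[(w'z)^2\right]=q.
\end{align*}
So every eigenvalue of $S$ is at least $q$. If moreover $w\in V^\perp$, then $w'v=0$ and $w'Sw=1$. The span of the eigenvectors of $S$ with eigenvalue less than $1$ therefore meets $V^\perp$ only in $0$, and so has dimension at most $m$. Thus at most $m$ eigenvalues lie in $[q,1)$ and the others are at least $1$. This gives $\det S\geq q^m$.
\end{pf}

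Applying the lemma along a trajectory yields the first main result, which contains Theorem 14 of \cite{dv}.

\begin{theorem}
\label{necessary}
Let Assumptions \ref{channel} and \ref{exponents} hold, and let $1\leq M\leq N$. If the plant (\ref{plant}) is stabilizable, then both (\ref{cond_prod}) and (\ref{cond_top}) hold.
\end{theorem}

\begin{pf}
Fix a stabilizing gain sequence. Draw $x(0)$ uniformly from $\sqrt N e_1,\dots,\sqrt N e_N$, independently of the channel. Then $E[x(0)x(0)']=I$, and Definition \ref{stab} gives $E[\|x(t)\|^2]\leq cN\beta^t$ for all $t$.

Fix $T\geq1$ and $k\in\{1,\dots,N\}$, and put $m:=\min(k,M)$. Let $C$ be a $k\times N$ matrix whose rows are orthonormal eigenvectors of $\Phi(T,0)\Phi(T,0)'$ for the eigenvalues $s_1(T)^2,\dots,s_k(T)^2$. Define
\begin{align*}
z(t):=C\,\Phi(T,t)\,x(t),\qquad Z(t):=E\left[z(t)z(t)'\right],\qquad 0\leq t\leq T.
\end{align*}
Thus $z(t)$ is the value that $Cx(T)$ would take if the control were switched off from time $t$ on. By (\ref{plant}),
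\begin{align*}
z(t+1)=z(t)+\gamma(t)v(t),\qquad v(t):=C\,\Phi(T,t+1)B(t)\,u(t),\qquad 0\le t<T.
\end{align*}
The vector $v(t)$ lies in the range of a deterministic $k\times M$ matrix, which has dimension at most $m$. The pair $(z(t),v(t))$ is square integrable and depends only on $x(0),\gamma(0),\dots,\gamma(t-1)$, so it is independent of $\gamma(t)$. Lemma \ref{step} gives $\det Z(t+1)\geq q^m\det Z(t)$.

By the choice of $C$, we have $Z(0)=\mathrm{diag}(s_1(T)^2,\dots,s_k(T)^2)$. Each eigenvalue of $Z(T)$ is at most $\mathrm{tr}\,Z(T)=E[\|Cx(T)\|^2]\leq cN\beta^T$. Hence
\begin{align*}
q^{mT}\big(s_1(T)\cdots s_k(T)\big)^2\leq\det Z(T)\leq\big(cN\beta^T\big)^k.
\end{align*}
Taking $T$th roots of the outer terms and letting $T\to\infty$, we obtain
\begin{align}
\label{family}
q^{\min(k,M)}(\lambda_1\cdots\lambda_k)^2\leq\beta^k<1.
\end{align}
For $k=1$ this says $q\lambda_1^2<1$. For $k=N_1$, since $q^M\leq q^{\min(N_1,M)}$, it gives $q(\lambda_1\cdots\lambda_{N_1})^{2/M}<1$. By (\ref{convert}), these are (\ref{cond_top}) and (\ref{cond_prod}).
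\end{pf}

\begin{remark}
Linearity of the controller is not essential. The proof applies unchanged if $u(t)$ is any function of $x(0),\gamma(0),\dots,\gamma(t-1)$ that is measurable and square integrable for each $x(0)$. Decay is used only for trajectories that start at time $0$. The inequalities stay strict in the limit because $\beta$ is retained in (\ref{family}).
\end{remark}

The second main result treats $N$ inputs and contains Theorem 16 of \cite{dv}.

\begin{theorem}
\label{full}
Let Assumptions \ref{channel} and \ref{exponents} hold. Suppose $M=N$ and every $B(t)$ is invertible. Then the plant (\ref{plant}) is stabilizable if and only if (\ref{cond_top}) holds.
\end{theorem}

\begin{pf}
Necessity is part of Theorem \ref{necessary}. For sufficiency we follow \cite{dv} and take $K(t)=-\frac{\mu}{\mu^2+\sigma^2}B(t)^{-1}A(t)$. Then
\begin{align*}
x(T)=\left[\prod_{t=0}^{T-1}\Big(1-\frac{\mu\gamma(t)}{\mu^2+\sigma^2}\Big)\right]\Phi(T,0)x(0).
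\end{align*}
The scalar factors are independent, and each has second moment $q$ by (\ref{scalar}). Hence $E[\|x(T)\|^2]\leq q^Ts_1(T)^2\|x(0)\|^2$. By (\ref{cond_top}) and (\ref{convert}), we can choose $\beta$ with $q\lambda_1^2<\beta<1$. The sequence $q^Ts_1(T)^2/\beta^T$ is bounded, because its $T$th root tends to $q\lambda_1^2/\beta<1$. Any upper bound serves as $c$ in Definition \ref{stab}.
\end{pf}

\begin{remark}
\label{tighter}
Remark 15 of \cite{dv} anticipates a tighter condition than (\ref{cond_prod}) for $1<M<N$. Theorem \ref{necessary} supplies one by adding (\ref{cond_top}), whose LTI version is well known \cite{schenato}. For instance, if $M=2$ and $(\lambda_1,\lambda_2,\lambda_3)=(4,2,\frac12)$, then (\ref{cond_prod}) requires $q<\frac18$, while (\ref{cond_top}) requires $q<\frac1{16}$.
\end{remark}

\section{Examples}
\label{examples}

We test Theorem \ref{necessary} on plants whose threshold can be computed exactly. Assume $\sigma>0$. Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, where $\lambda_1\geq\dots\geq\lambda_N>0$, $\lambda_1>1$, and no $\lambda_i$ equals $1$. Let $B(t)$ have period $L$, and let its columns be $M$ distinct standard basis vectors. Suppose $e_i$ is a column at $n_i\geq1$ of the times in each period.

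These plants satisfy all the standing hypotheses of \cite{dv}. Indeed, $A$ is constant and invertible with no eigenvalue of modulus one, and $B(t)'B(t)=I$. The controllability Gramian over any $L$ consecutive steps is a positive diagonal matrix that depends periodically on the starting time.

When $e_i$ is not a column of $B(t)$, we have $E[x_i(t+1)^2]=\lambda_i^2E[x_i(t)^2]$. When it is, (\ref{scalar}) gives $E[x_i(t+1)^2]\geq q\lambda_i^2E[x_i(t)^2]$, with equality if the corresponding input is $-\frac{\mu}{\mu^2+\sigma^2}\lambda_ix_i(t)$. The plant is therefore stabilizable if and only if
\begin{align}
\label{exact}
q^{n_i}\lambda_i^{2L}<1\qquad\text{for } i=1,\dots,N.
\end{align}

\subsection{Example 1}

Let $M\le N$, $\mu$, $\sigma>0$ and numbers $\lambda_i$ as above be given, and suppose they satisfy (\ref{cond_prod}) and (\ref{cond_top}). We construct $B(t)$ so that the plant is stabilizable. The construction combines time sharing among modes, as in \cite{xu}, with McNaughton's wrap-around scheduling rule \cite{mcnaughton}.

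Put $f_i:=2\max(\log\lambda_i,0)/\log(1/q)$. The two conditions say that $\sum_if_i<M$ and that each $f_i<1$. For large $L$, the integers $n_i:=\lfloor Lf_i\rfloor+1$ therefore satisfy $Lf_i<n_i\leq L$ and $\sum_in_i\leq ML$. Since $M\leq N$, we can increase them, keeping each at most $L$, until their sum is $ML$.

List $n_1$ copies of $e_1$, then $n_2$ copies of $e_2$, and so on, in positions $0,\dots,ML-1$. Take as the columns of $B(t)$ the $M$ vectors whose positions are congruent to $t$ modulo $L$. They are distinct because each $n_i\leq L$. Finally, $q^{n_i}<q^{Lf_i}\leq\lambda_i^{-2L}$, so (\ref{exact}) holds.

Thus, for $\sigma>0$ and finite nonzero exponents, Theorem \ref{necessary} gives the strongest necessary condition that involves only $M$, $\mu$, $\sigma$ and the exponents.

\subsection{Example 2}

On the basis of simulations, it is suggested in \cite{dv} that (\ref{cond_prod}) might also be sufficient when $M=1$. This fails in general. Take $A=\mathrm{diag}(3,2)$, and let $B(t)$ alternate between $e_1$ and $e_2$, so that $L=2$ and $n_1=n_2=1$. Conditions (\ref{cond_prod}) and (\ref{cond_top}) both hold when $q<\frac1{36}$. By (\ref{exact}), however, the plant is stabilizable only when $q<\frac1{81}$. A channel with erasure probability $\frac1{50}$ thus meets both conditions and does not allow stabilization. Periodicity is known to affect the threshold in the related filtering problem as well \cite{park}.

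\section{Conclusions}
\label{concl}

We have reproved the two stabilization theorems of Diwadkar and Vaidya using one determinant inequality for second moments and their explicit feedback gain. For a memoryless channel with nonzero mean and finite variance, necessity requires only that the Lyapunov exponents of the unstable plant exist. Sufficiency holds when, in addition, the input matrices are square and invertible. With fewer inputs, the examples show that the exponents and the channel statistics do not by themselves determine whether a plant is stabilizable.

\end{document}
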